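# THE EXACT TAIL CONDITION FOR FINITE $L_p$ REGRET IN STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

For $p>2$, the nonlinear Robbins–Monro recursion of Ying (1990) has finite total $L_p$ regret when the errors have a moment of order $2(p-1)$. We determine how far this assumption can be weakened. Under the usual conditions on the regression function and the gains, and for errors with some moment of order greater than $p-1$, the recursion has finite regret if and only if $E|\varepsilon|^p<\infty$. Clipping each response above the $r$th largest earlier one replaces this criterion by an explicit integral test. For $r>p-2$ the test is membership in the Lorentz space $L^{p,p(p-1)}$. No adaptive design can weaken it further. If a distribution with a finite $(p-1)$th moment fails this test, every design has almost surely infinite regret under some fixed distribution whose density ratio to it is uniformly close to one.

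*AMS subject classifications.* Primary 62L20, 62L05; secondary 60F15.

*Key words and phrases.* Stochastic approximation, adaptive design, regret, heavy tails, Lorentz space, lower bound.

**1. Introduction.** In the root-finding problem of Robbins and Monro (1951), an experimenter chooses a level $x_n$ from the past data and observes

$$y_n=M(x_n)+\varepsilon_n. \tag{1.1}$$

The function $M$ is unknown, and the errors are i.i.d. with a nondegenerate distribution $F$. Ying (1990) sought levels that make the loss $|y_n|^p$ small. Fix $p>1$, put $\psi(y)=|y|^{p-1}\operatorname{sgn}y$, and suppose that $E|\varepsilon|^{p-1}<\infty$. Let $m=m(F)$ be the unique solution of $E\psi(\varepsilon-m)=0$. The best level $\theta$ is the root of $R=M+m$, and Ying's recursion for finding it is

$$x_{n+1}=x_n-a_n\psi(y_n). \tag{1.2}$$

He measured the price of not knowing $\theta$ by the regret

$$\mathcal R_n=\sum_{i=1}^n|y_i-(\varepsilon_i-m)|^p=\sum_{i=1}^n|R(x_i)|^p. \tag{1.3}$$

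When $E|\varepsilon|^{2(p-1)}<\infty$ and the gains are efficient, the regret has order $n^{1-p/2}$ for $p<2$ and order $\log n$ for $p=2$, the latter by Lai and Robbins (1979). For $p>2$, Ying found that $\mathcal R_\infty<\infty$ a.s.

This last conclusion uses more moments than the loss itself does: six, for instance, when the loss is quartic. We ask for which errors finite regret is possible. For (1.2) the answer turns out to be $E|\varepsilon|^p<\infty$. When all adaptive designs are allowed, the weakest sufficient tail condition is

$$J(F)=\int_1^\infty\{t^pP(|\varepsilon|>t)\}^{p-1}\,\frac{dt}{t}<\infty, \tag{1.4}$$

which says that $\varepsilon\in L^{p,p(p-1)}$. Thus the total regret can be finite even though every response has infinite expected loss.

Stochastic approximation with infinite variance has been studied by Krasulina (1969), Goodsell and Hanson (1976) and Wang et al. (2021), among others. Nekrasova et al. (2026) give finite-horizon bounds for clipped recursions under weak moment conditions. The results closest to our criteria concern i.i.d. sums. A theorem of Li, Qi and Rosalsky (2016) shows that, for $p>2$, the $p$th absolute powers of centered sample means are a.s. summable exactly when the summands have a moment of order $p/(p-1)$. This is the linear counterpart of our criterion for (1.2). In the strong laws of Mori (1977), deleting $r$ extreme summands raises the tail to the power $r+1$ in the integral test. The same power occurs below, but for the regret the improvement stops at $p-1$, and a logarithm appears at the transition.

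The closest lower bounds are those for mean estimation due to Devroye et al. (2016) and Dang et al. (2023). The latter construct, for each distribution with a finite mean and each $n$, a nearby distribution that is hard to distinguish from it with $n$ observations. Since the alternative changes with $n$, such bounds cannot be added over time. Indeed, under a moment bound of order $p/(p-1)$ the minimax error has order $n^{-1/p}$, whose $p$th power is not summable, although the series of actual errors converges for each member of the class. A lower bound for $\mathcal R_\infty$ needs a single distribution that is difficult at infinitely many sample sizes.

Section 2 embeds (1.2) in a family of clipped recursions and gives a necessary and sufficient condition for each member to have finite regret. It also shows that predetermined clipping levels do not reach (1.4). Section 3 proves a lower bound for arbitrary designs. That bound holds for every $p>1$, matches the rates of Section 2, and shows that (1.4) cannot be relaxed.

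**2. Clipped recursions and their regret.** Write $[z]_t=\max(-t,\min(z,t))$ and

$$q=\frac p{p-1},\qquad e_n=\varepsilon_n-m,\qquad Z_n=\psi(e_n),\qquad \Delta_n=x_n-\theta.$$

Unindexed letters denote generic copies. Note that $EZ=0$ and $|Z|^q=|e|^p$. Let $\{\mathcal F_n\}$ be a filtration such that $x_1$ is $\mathcal F_0$-measurable and $\varepsilon_n$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$. Conditional expectation given $\mathcal F_n$ is written $E_n$. The letters $c$ and $C$ stand for positive nonrandom constants that do not depend on $n$ and may change from line to line.

Consider recursions of the form

$$x_{n+1}=x_n-a_nz_n,\qquad z_n=[\psi(y_n)]_{\tau_n}, \tag{2.1}$$

where $a_n\ge0$ and $\tau_n\in[\sqrt n,\infty]$ are $\mathcal F_{n-1}$-measurable. For an integer $r\ge1$, let $Y_{n,r}$ be the $r$th largest of $|y_1|,\dots,|y_{n-1}|$, or zero if $n\le r$. Put $Y_{n,0}=\infty$. The *procedure of rank $r$* is (2.1) with

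$$\tau_n=\big(Y_{n,r}+n^{1/(2p-2)}\big)^{p-1}. \tag{2.2}$$

Rank zero is (1.2). The procedure of rank $r$ stores $r$ additional numbers, and its clipping levels use no knowledge of the tails.

Our assumptions on the model are as follows.

(2.3a) $R(\theta)=0$, and $\inf_{\eta\le|x-\theta|\le1/\eta}(x-\theta)R(x)>0$ for $0<\eta<1$.

(2.3b) $|M(x)|^{p-1}\le C(1+|x|)$.

(2.3c) $M'(\theta)$ exists and is positive.

(2.3d) $E|Z|^\alpha<\infty$ for some $\alpha>1$.

(2.3e) If $p<2$, then $F$ has a bounded density near $m$.

Condition (2.3d) asks for a moment of $\varepsilon$ just beyond the one needed to define $m$. For the gains we assume

$$na_n\to a\ \text{ a.s.},\qquad ab>\tfrac12,\qquad\text{where } b=(p-1)M'(\theta)E|e|^{p-2} \tag{2.4}$$

and $a$ is a constant. Ying's efficient gains have $ab=1$.

Rates will be expressed through the $K$-function of Klass (1980). Put $\Phi(x)=\min(x^2,|x|)$ and

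$$\mu(t)=E\min(Z^2/t,|Z|),\qquad \nu(t)=\frac t{\mu(t)}=\frac1{E\Phi(Z/t)}.$$

The function $\mu$ is continuous, positive and nonincreasing with limit zero, and $t\mu(t)$ is nondecreasing. Hence $\nu$ increases strictly from $0$ to $\infty$, and $2\le\nu(2t)/\nu(t)\le4$. Define

$$\nu(K_n)=n,\qquad \kappa_n=\frac{K_n}n=\mu(K_n),\qquad \Lambda_n=\sum_{i=1}^n\kappa_i^p. \tag{2.5}$$

Klass showed that $K_n$ has the order of $E|Z_1+\dots+Z_n|$, although we shall use only the definition.

**THEOREM 1.** *Let $p>1$ and assume (2.3) and (2.4). For the procedure of any rank $r\ge0$, $x_n\to\theta$ a.s. and $x_n-\theta=O_P(\kappa_n)$. If $r\ge p-1$, then also $\mathcal R_n=O_P(\Lambda_n)$.*

For $p>2$, set $\chi_r(0)=0$ and

$$\chi_r(x)=\begin{cases}x^{r+1},&r<p-2,\\ x^{p-1}\log(3+1/x),&r=p-2,\\ x^{p-1},&r>p-2,\end{cases}\qquad J_r(F)=\int_1^\infty\chi_r\big(t^pP(|\varepsilon|>t)\big)\frac{dt}t.$$

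**THEOREM 2.** *Let $p>2$ and assume (2.3) and (2.4). The procedure of rank $r$ has $\mathcal R_\infty<\infty$ a.s. if $J_r(F)<\infty$, and $\mathcal R_\infty=\infty$ a.s. otherwise. In particular, (1.2) has finite regret if and only if $E|\varepsilon|^p<\infty$, and a procedure of rank $r>p-2$ has finite regret if and only if (1.4) holds.*

The next result explains why the levels (2.2) are taken from the data.

**THEOREM 3.** *Let $p>2$, and let $\tau_n\ge\sqrt n$ in (2.1) be a nondecreasing sequence of finite constants. The following statements hold for all $M$ and gains satisfying (2.3) and (2.4).*

(i) *If $\liminf\tau_n/n^{1/q}>0$, then $\mathcal R_\infty=\infty$ a.s. for every $F$ with $J(F)<\infty$ and $E|\varepsilon|^p=\infty$.*

(ii) *If $\liminf\tau_n/n^{1/q}=0$, then $\mathcal R_\infty=\infty$ a.s. for some $F$ with $E|\varepsilon|^p<\infty$.*

REMARK 1. Suppose $P(|\varepsilon|>t)\sim t^{-p}(\log t)^{-\gamma}$ with $p>2$. The procedure of rank $r$ has finite regret exactly when $\gamma\min(r+1,p-1)>1$. For quartic loss, ranks $0$, $1$ and $2$ require $\gamma>1$, $\gamma>1/2$ and $\gamma>1/3$, respectively.

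REMARK 2. If $P(|\varepsilon|>t)\sim t^{-p}\{\log t\,(\log\log t)^2\}^{-1/(p-1)}$, then $J(F)<\infty$ but $J_r(F)=\infty$ for all $r\le p-2$. The least rank that covers the whole class (1.4) is therefore $\lfloor p\rfloor-1$.

REMARK 3. Under Ying's assumption $EZ^2<\infty$, we have $n\kappa_n^2\to EZ^2$, so $\Lambda_n$ has the three orders recalled in Section 1. In this case $Z_n=o(\sqrt n)$ a.s., and only finitely many responses are ever clipped. If instead $P(|\varepsilon|>t)\asymp t^{-\gamma}$ with $p-1<\gamma<2(p-1)$, then $\kappa_n\asymp n^{(p-1)/\gamma-1}$.

The proofs rest on five lemmas. Put $H(t)=P(|Z|>t)$ and $h(t)=E(|Z|-t)^+$, with $h(\infty)=0$. Since $EZ=0$, we have $|E[Z]_t|\le h(t)$. By (2.5), $\kappa_n$ is nonincreasing and $n\kappa_n^2$ is nondecreasing. Therefore $K_n\ge K_1\sqrt n$, $n\kappa_n^p\le\Lambda_n$, and $\Lambda_{ln}\le l\Lambda_n$ for integers $l\ge 1$. Also,

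$$E(Z^2;|Z|\le K_n)\le n\kappa_n^2,\qquad E(|Z|;|Z|>K_n)\le\kappa_n,\qquad nH(t)\le \frac{K_n}t\quad(t\ge K_n). \tag{2.6}$$

Finally, $t^2/\nu(t)\ge K_1^2$ for $t\ge K_1$, which gives

$$E\Phi\big((1+|Z|)/t\big)\le C/\nu(t),\qquad t\ge K_1. \tag{2.7}$$

**LEMMA 1.** *Assume (2.3a), (2.3b) and (2.3d). If, almost surely, $1/(n\log n)\le a_n\le(\log n)/n$ for all large $n$, then (2.1) satisfies $x_n\to\theta$ a.s.*

PROOF. We adapt the pathwise argument of Blum (1954). Take $\alpha\le2$ in (2.3d), and put $\zeta_n=[Z_n]_{\tau_n}$ and $d_n=z_n-\zeta_n$. Monotonicity gives $d_n\Delta_n\ge0$. Moreover,

$$|E_{n-1}\zeta_n|\le h(\sqrt n)\le Cn^{-(\alpha-1)/2},\qquad \sum a_n^\alpha E_{n-1}|\zeta_n|^\alpha<\infty\quad\text{a.s.}$$

A martingale converges a.s. where the conditional $\alpha$th absolute moments of its increments are summable [Chow's theorem; Hall and Heyde (1980), Theorem 2.17]. Hence $\sum a_n\zeta_n$ converges a.s. Since $Z_n=o(n^{1/\alpha})$ a.s., (2.3b) gives $a_n|d_n|=o(1+|\Delta_n|)$.

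Set $V_n=\Delta_n-\sum_{i\ge n}a_i\zeta_i$, so that $V_{n+1}=V_n-a_nd_n$ and $V_n-\Delta_n\to0$. Fix $\eta>0$. For large $n$, $|V_n|\ge\eta$ implies $|V_{n+1}|=|V_n|-a_n|d_n|$, whereas $|V_n|<\eta$ implies $|V_{n+1}|\le2\eta$. Thus either $\limsup|V_n|\le2\eta$, or $|V_n|\ge\eta$ eventually.

In the second case $\sum a_n|d_n|<\infty$, and $|R(x_n)|$ is eventually bounded away from zero and infinity. Choose $L$ with $P(|e|\le L)>0$. As $\tau_n\to\infty$ and $\psi$ is continuous and strictly increasing, $|d_n|$ is bounded away from zero at all large $n$ with $|e_n|\le L$. But $\sum_{n\ge2} I_{\{|e_n|\le L\}}/(n\log n)=\infty$ a.s. The second case therefore has probability zero. □

In Lemmas 2–4 we assume (2.3) and (2.4), and fix $1/2<c_0<c_1<ab$. For rank $r\ge1$, let $T_n$ be the maximum of $\sqrt n$ and the $r$th largest of $|Z_1|,\dots,|Z_{n-1}|$, the latter being zero if $n\le r$. For rank zero, and for the constant levels of Theorem 3, let $T_n=\tau_n$. In every case

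$$X_n=|Z_n|\wedge T_n$$

depends on the errors alone.

**LEMMA 2.** *There are events $B_n\in\mathcal F_{n-1}$, occurring a.s. for all large $n$, on which*

$$|\Delta_n|\le1,\quad |R(x_n)|\le C|\Delta_n|,\quad \frac a2\le na_n\le2a,\quad c\le\frac{1+|z_n|}{1+X_n}\le C. \tag{2.8}$$

*On $B_n$, for each constant $t\in[\sqrt n,\infty]$, we can write*

$$E_{n-1}[z_n]_t=b_n\Delta_n+\beta_n,\qquad c_1\le na_nb_n\le C,\qquad |\beta_n|\le h(T_n)+h(t). \tag{2.9}$$

*For the procedure of rank $r$ and each $s\ge1$,*

$$Eh(T_n)^s\le C\kappa_n^s\quad\text{for all large } n. \tag{2.10}$$

PROOF. By Lemma 1, $\sup_n|R(x_n)|<\infty$ a.s. For $r\ge1$, $Y_{n,r}$ differs from the $r$th largest of $|e_1|,\dots,|e_{n-1}|$ by at most this supremum. Hence $T_n\le\tau_n\le3^{p-1}T_n$ eventually, and these inequalities are trivial in the other cases. Let $B_n$ be the event that they hold and that $n\ge1/\delta$, $|\Delta_n|\le\delta$ and $|na_n-a|\le\delta$. For small $\delta$ we have $|R(x_n)|\le1$ on $B_n$. Then $1+|\psi(y_n)|$ and $1+|Z_n|$ are comparable, and (2.8) follows.

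Put $w(u,t)=E[\psi(u+e)]_t$. For $|u|\le1$,

$$|\psi(u+e)-\psi(e)|\le C|u|(1+|e|^{p-2}).$$

For $p<2$ this follows by treating $|u|\le|e|/2$ and $|u|>|e|/2$ separately, and the bound is integrable by (2.3e). Dominated convergence gives

$$\frac{w(u,t)-w(0,t)}u\to(p-1)E|e|^{p-2}\qquad(u\to0,\ t\to\infty),$$

where $t=\infty$ is allowed. Since $E_{n-1}[z_n]_t=w(R(x_n),\tau_n\wedge t)$, we obtain (2.9) for small $\delta$, with $\beta_n=w(0,\tau_n\wedge t)$.

Assertion (2.10) is trivial for $r=0$. In general, (2.6) and the Cauchy–Schwarz inequality give

$$h(t)\le\kappa_n+E(|Z|;t<|Z|\le K_n)\le\kappa_n\big(1+\sqrt{nH(t)}\big).$$

For $n>r\ge1$, the quantile transformation shows that $H(T_n)$ is stochastically at most the $r$th smallest of $n-1$ independent uniform variables. The $k$th moment of that order statistic is $O(n^{-k})$, which proves (2.10). □

**LEMMA 3.** *Consider the procedure of rank $r$, and let $s\ge1$. Let $t_n\in[\sqrt n,\infty]$ be constants such that, almost surely, $|z_n|\le t_n$ for all large $n$. Put*

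$$D_n=\kappa_n^s+h(t_n)^s+n^{1-s}E\{(X_n\wedge t_n)^s;\,|Z_n|>K_n\}.$$

*For each $\eta>0$ there are $n_0$ and decreasing events $A_n\subset B_n$, $n\ge n_0$, with $P(\bigcap A_n)\ge1-\eta$, such that $\rho_n=E\{(\Delta_n^2+\kappa_n^2)^{s/2};A_n\}$ is finite and*

$$\rho_{n+1}\le(1-sc_0/n)\rho_n+CD_n/n. \tag{2.11}$$

PROOF. Fix $L\ge1$. For $\kappa>0$ and $\omega=(x^2+\kappa^2)^{1/2}$,

$$\{(x+d)^2+\kappa^2\}^{s/2}\le\omega^s+s\omega^{s-2}xd+C\omega^{s-1}\kappa\,\Phi(d/\kappa)+C|d|^sI_{\{|d|>L\kappa\}}, \tag{2.12}$$

where $C$ depends only on $s$ and $L$. To see this, suppose first that $|d|\le\kappa$. Between $x$ and $x+d$, the function $(u^2+\kappa^2)^{1/2}$ stays within a factor of two of $\omega$. The Taylor remainder is then at most $C\omega^{s-2}d^2\le C\omega^{s-1}d^2/\kappa$. If $|d|>\kappa$, the mean value theorem bounds the remainder by $C(\omega+|d|)^{s-1}|d|$, which also gives (2.12).

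Apply (2.12) on $B_n$ with $x=\Delta_n$, $\kappa=\kappa_n$ and $d=-a_n[z_n]_{t_n}$. By (2.8), $|d|\le C(1+X_n\wedge t_n)/n$, so (2.7) gives $E_{n-1}\Phi(d/\kappa_n)\le C/n$. If $L$ is large enough, $|d|>L\kappa_n$ forces $X_n\wedge t_n>K_n$. Using (2.9) and $\omega^{s-2}x^2\ge\omega^s-\omega^{s-1}\kappa$, we bound the conditional mean of the left side of (2.12) by

$$\Big(1-\frac{sc_1}n\Big)\omega^s+\frac Cn\omega^{s-1}\{\kappa_n+h(T_n)+h(t_n)\}+\frac C{n^s}E_{n-1}\{(X_n\wedge t_n)^s;|Z_n|>K_n\}.$$

By Young's inequality, the middle term is at most

$$\frac{s(c_1-c_0)}n\,\omega^s+\frac Cn\{\kappa_n^s+h(T_n)^s+h(t_n)^s\}.$$

Let $A_n\in\mathcal F_{n-1}$ be the event that $B_i$ occurs for $n_0\le i\le n$ and that $|z_i|\le t_i$ for $n_0\le i<n$. For large $n_0$, $P(\bigcap A_n)\ge1-\eta$. On $A_{n+1}$ we have $\Delta_{n+1}=x+d$. Integrating the preceding bound over $A_n$, and using $\kappa_{n+1}\le\kappa_n$ and (2.10), proves (2.11). □

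The next lemma works in the opposite direction: finite regret limits the size of the individual steps.

**LEMMA 4.** *Let $p>2$, suppose (2.10) holds with $s=p$, and put $Q_N=\sum_{n\le N}n^{1-p}X_n^p$. If $P(\mathcal R_\infty<\infty)>0$, there is an event $A$ of positive probability such that*

$$Q_NI_A=O_P(\Lambda_N^{1/p}). \tag{2.13}$$

PROOF. By Lemma 1 and (2.3c), $\mathcal R_\infty<\infty$ is a.s. equivalent to $\sum|\Delta_n|^p<\infty$. We can therefore choose a large $n_0$ for which the events

$$A_n=\bigcap_{i=n_0}^nB_i\cap\Big\{\sum_{i=n_0}^n|\Delta_i|^p\le1\Big\}\in\mathcal F_{n-1} \tag{2.14}$$

have an intersection $A$ of positive probability. Sums in the rest of this proof start at $n_0$. Put $\lambda_n=na_n\psi(\Delta_n)I_{A_n}$. Since $|\psi(x)|^q=|x|^p$, we have $\sum|\lambda_n|^q\le C$ on the whole sample space.

For $p\ge2$, Taylor's formula with integral remainder gives $|x+d|^p\ge|x|^p+p\psi(x)d+c|d|^p$. Consequently, on $A$,

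$$n|\Delta_{n+1}|^p-(n-1)|\Delta_n|^p\ge-p\lambda_nz_n+cn^{1-p}|z_n|^p.$$

For $N\ge n_0$, some $k\in[N,2N)$ has $|\Delta_{k+1}|^p\le1/N$. Summing up to this $k$ yields

$$c\sum_{n\le N}n^{1-p}|z_n|^p\le2+p\max_{k\le2N}\Big|\sum_{n\le k}\lambda_nz_n\Big|\quad\text{on }A.$$

Now $X_n\le C(1+|z_n|)$ on $A$, $\sum n^{1-p}<\infty$ and $\Lambda_{2N}\le2\Lambda_N$. So it suffices to prove

$$\max_{k\le N}\Big|\sum_{n\le k}\lambda_nz_n\Big|=O_P(\Lambda_N^{1/p}). \tag{2.15}$$

For the predictable part, (2.9), Hölder's inequality and (2.10) give

$$\sum_{n\le N}|\lambda_nE_{n-1}z_n|\le C+C\Big(\sum_{n\le N}h(T_n)^p\Big)^{1/p}=O_P(\Lambda_N^{1/p}).$$

For the martingale part, note that any integrable adapted sequence $\xi_n$ satisfies

$$P\Big\{\max_{k\le N}\Big|\sum_{n\le k}(\xi_n-E_{n-1}\xi_n)\Big|>1\Big\}\le4\sum_{n\le N}E\Phi(\xi_n). \tag{2.16}$$

This follows by applying Doob's inequality to the centered variables $\xi_nI_{\{|\xi_n|\le1\}}$ and Markov's inequality to the remainders. We also have

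$$1/\nu(t)\le2(\Lambda_N^{1/p}/t)^q+\kappa_N/t,\qquad t\ge K_1. \tag{2.17}$$

For $t\ge K_N$ this holds because $\mu(t)\le\kappa_N$. For $K_n\le t<K_{n+1}$ with $n<N$, it follows from $1/\nu(t)\le2/(n+1)$ and $t^p\le K_{n+1}^p\le(n+1)^{p-1}\Lambda_N$.

Take $\xi_n=\lambda_nz_n/(v\Lambda_N^{1/p})$, with $v\ge1$ larger than the uniform bound on $|\lambda_n|$. Since $\Lambda_N^{1/p}\ge K_1$, both (2.7) and (2.17) apply with $t=v\Lambda_N^{1/p}/|\lambda_n|$ whenever $\lambda_n\neq0$. They give

$$\sum_{n\le N}E_{n-1}\Phi(\xi_n)\le\frac C{v^q}\sum_{n\le N}|\lambda_n|^q+\frac{C\kappa_N}{v\Lambda_N^{1/p}}\sum_{n\le N}|\lambda_n|\le\frac Cv,$$

because $\sum_{n\le N}|\lambda_n|\le CN^{1/p}$ and $N\kappa_N^p\le\Lambda_N$. Together with (2.16), this proves (2.15). □

The last lemma concerns $F$ alone. For $j\in\mathbb Z$, put

$$\pi_j=P(2^j<|Z|\le2^{j+1}),\qquad g_j=2^{jq}\pi_j.$$

**LEMMA 5.** *Let $p>2$.*

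(i) *The quantities $J_r(F)$, $\int_1^\infty\chi_r(t^qH(t))\,dt/t$ and $\sum_j\chi_r(g_j)$ are finite or infinite together.*

(ii) *$\Lambda_\infty<\infty$ if and only if $J(F)<\infty$. In that case $K_n=o(n^{1/q})$.*

(iii) *If $\Lambda_\infty=\infty$ and (2.3d) holds, there is $c_2>0$ such that, for infinitely many $N$,*

$$\sum_{j:\ \pi_j\ge c_2/N}g_j^{p-1}\ge c_2\Lambda_N. \tag{2.18}$$

PROOF. (i) The ratio $\chi_r(x)/x$ is nondecreasing, and $\chi_r(2x)\le2^p\chi_r(x)$. By a change of variable and monotonicity of tails, each integral converges exactly when $\sum_{j\ge0}\chi_r(2^{jq}H(2^j))$ does. The shift from $\varepsilon$ to $e$ is absorbed by the doubling bound. Next,

$$g_j\le2^{jq}H(2^j)=\sum_{i\ge0}2^{-iq}g_{j+i}\le C\sup_{i\ge0}2^{-i}g_{j+i}.$$

Hence $\chi_r(g_j)\le\chi_r(2^{jq}H(2^j))\le C\sum_{i\ge0}2^{-i}\chi_r(g_{j+i})$, and summation proves (i). Negative $j$ do not affect convergence, since $g_j\le2^{jq}$.

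(ii) Put $\hat g_j=2^{jq}/\nu(2^j)$ and $w_l=2^{-lq}\Phi(2^l)$. Then

$$g_j\le\hat g_j\le4\sum_iw_{i-j}g_i, \tag{2.19}$$

and $\sum_{l\in\mathbb Z} w_l<\infty$ because $1<q<2$. For $\nu(2^j)\le n<\nu(2^{j+1})$, we have $\mu(2^j)/2\le\kappa_n\le\mu(2^j)$. There are at most $4\nu(2^j)$ such integers $n$, and at least $\nu(2^j)/2$ when $j$ is large. As $\nu(2^j)\mu(2^j)^p=\hat g_j^{p-1}$, their contribution to $\Lambda_\infty$ is at most $4\hat g_j^{p-1}$, and at least $c\hat g_j^{p-1}$ for large $j$.

By (2.19) and Minkowski's inequality, $\Lambda_\infty<\infty$ is thus equivalent to $\sum g_j^{p-1}<\infty$, and by (i) to $J(F)<\infty$. In that case monotonicity of $\kappa_n$ gives $n\kappa_n^p\to0$, that is, $K_n=o(n^{1/q})$.

(iii) The sequence $2^{-j(q-\alpha)}g_j=2^{j\alpha}\pi_j$ tends to zero as $j\to\infty$ and is not eventually zero. So there are arbitrarily large $k$ with $g_i\le2^{(q-\alpha)(i-k)}g_k$ for all $i\ge k$. For such $k$ and for $j\le k$, the inequality $\alpha>1$ gives

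$$\sum_{i>k}w_{i-j}g_i\le C2^{-(q-1)(k-j)}g_k.$$

Applying Minkowski's inequality to the other terms in (2.19), we get

$$U_k:=\sum_{j\le k}\hat g_j^{p-1}\le C\sum_{j\le k}g_j^{p-1}.$$

Take $N=\lceil\nu(2^k)\rceil$. For large $k$, the proof of (ii) shows that $\Lambda_N\le4U_k$. The indices $j\le k$ with $\pi_j<c_2/N$ contribute at most $2c_2^{p-1}\hat g_k^{p-1}\le2c_2^{p-1}U_k$ to the last sum. Choosing $c_2$ small gives (2.18). □

PROOF OF THEOREM 1. Consistency is Lemma 1. Apply Lemma 3 with $t_n=\infty$. For $s=1$, (2.6) gives $D_n\le2\kappa_n$ for every rank. For $s=p$ we use independence and a union bound to get

$$P(X_n>t)\le H(t)\min\{1,nH(t)\}^r,\qquad t\ge\sqrt n. \tag{2.20}$$

If $r\ge p-1$ and $t\ge K_n\vee\sqrt n$, the right side is at most $H(t)(K_n/t)^{p-1}$. Since $\sqrt n\le CK_n$,

$$E(X_n^p;|Z_n|>K_n)\le CK_n^pH(K_n)+pK_n^{p-1}\int_{K_n}^\infty H(t)\,dt\le CK_n^p/n.$$

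In both cases, then, $D_n\le C\kappa_n^s$. Monotonicity of $n\kappa_n^2$ gives $\kappa_{n+1}^s\ge\{1-s/(2n)\}\kappa_n^s$. Because $c_0>1/2$, induction in (2.11) yields $\rho_n=O(\kappa_n^s)$. Both conclusions follow from (2.8) and Markov's inequality on $\bigcap A_n$, since $\eta$ is arbitrary. □

PROOF OF THEOREM 2. Suppose first that $J_r(F)<\infty$. Since $\chi_r(x)\ge x^{p-1}$ for $x\le1$, Lemma 5 gives $\Lambda_\infty<\infty$ and $K_n=o(n^{1/q})$. We claim that

$$\sum_nn^{1-p}E\{(X_n\wedge n^{1/q})^p;\,|Z_n|>K_n\}<\infty. \tag{2.21}$$

Write each expectation as the integral of a tail. The range $t\le\sqrt n$ contributes at most $\sum n^{1-p/2}H(K_n)\le\sum n^{-p/2}<\infty$. Put $g(t)=t^qH(t)$. By (2.20), the remaining range contributes at most

$$p\int_1^\infty t^{p-1}H(t)\sum_{n\ge t^q}n^{1-p}\min\{1,nH(t)\}^r\,dt
\le C\int_1^\infty\Big\{g(t)^{p-1}\int_{g(t)}^\infty y^{1-p}(1\wedge y)^r\,dy\Big\}\frac{dt}t,$$

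where points with $H(t)=0$ are omitted. In each of the three cases defining $\chi_r$, the expression in the last braces is at most $C\chi_r(g(t))$. Lemma 5(i) now proves (2.21).

It follows from (2.21) that $\sum P(X_n>n^{1/q})<\infty$. By (2.8), Lemma 3 therefore applies with $s=p$ and $t_n=Cn^{1/q}$ for a large $C$. Since $h(t_n)\le\kappa_n$ eventually, $\sum D_n<\infty$. Multiplying (2.11) by $n$ gives

$$(pc_0-1)\rho_n\le(n-1)\rho_n-n\rho_{n+1}+CD_n.$$

The first two terms on the right telescope, as in the usual proof of Hardy's inequality, and $pc_0>1$. Hence $\sum\rho_n<\infty$, so $\mathcal R_\infty<\infty$ with probability at least $1-\eta$ for every $\eta>0$.

Now suppose that $J_r(F)=\infty$ but $P(\mathcal R_\infty<\infty)>0$, and take $A$ from Lemma 4. For each $j$ with $\pi_j>0$, let $\sigma_j$ be the time of the $(r+1)$th visit of $|Z_n|$ to $(2^j,2^{j+1}]$. These times are distinct, and $X_{\sigma_j}>2^j$. Therefore

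$$Q_N\ge\sum_{j:\ \sigma_j\le N}2^{jp}\sigma_j^{1-p}=\sum_{j:\ \sigma_j\le N}\Big(\frac{g_j}{\pi_j\sigma_j}\Big)^{p-1}. \tag{2.22}$$

*Case 1: $\Lambda_\infty<\infty$.* By (2.13), $Q_\infty<\infty$ a.s. on $A$. Attach $Z_n$ as a mark to the $n$th point $\Gamma_n$ of an independent unit Poisson process. By Poisson thinning, the variables $V_j=\pi_j\Gamma_{\sigma_j}$ are independent with density $y^r\exp(-y)/r!$. Thus

$$E\{1\wedge(g_j/V_j)\}^{p-1}\ge c\int_0^2\{1\wedge(g_j/y)\}^{p-1}y^r\,dy\ge c\{1\wedge\chi_r(g_j)\}.$$

These lower bounds are not summable, by Lemma 5(i). The three-series theorem gives $\sum(g_j/V_j)^{p-1}=\infty$ a.s. Since $\sup_n n/\Gamma_n<\infty$ a.s., (2.22) shows that $Q_\infty=\infty$ a.s., a contradiction.

*Case 2: $\Lambda_\infty=\infty$.* Let $N$ satisfy (2.18), and fix $l>4(r+1)/P(A)$. As $E(\pi_j\sigma_j)=r+1$, we have $P(\pi_j\sigma_j>l)\le(r+1)/l$. By Markov's inequality, with probability at least $1-P(A)/2$ the indices with $\pi_j\sigma_j\le l$ carry at least half of the sum in (2.18). Each of them has $\sigma_j\le l'N$, where $l'=\lceil l/c_2\rceil$. Hence (2.22) gives

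$$P\{Q_{l'N}I_A\ge\tfrac12c_2l^{1-p}\Lambda_N\}\ge P(A)/2$$

for infinitely many $N$. This contradicts (2.13), because $\Lambda_{l'N}^{1/p}=o(\Lambda_N)$. □

PROOF OF THEOREM 3. (i) By Lemma 5(ii), $\tau_n\ge K_n$ eventually, so (2.10) holds. If $P(\mathcal R_\infty<\infty)>0$, Lemma 4 gives $P(Q_\infty<\infty)>0$. But $E|Z|^q=\infty$ implies that a.s. $|Z_n|>n^{1/q}$ infinitely often. At those times $n^{1-p}X_n^p$ is bounded away from zero, a contradiction.

(ii) Since $(q-1)/q=1/p$, we can choose $N_k$ with $\tau_{N_k}$ strictly increasing and $2^{-k}N_k^{1/p}\tau_{N_k}^{1-q}\to\infty$. Let $Z$ equal $2\tau_{N_k}$ with probability $2^{-k-1}\tau_{N_k}^{-q}$ for $k\ge1$. Put the remaining mass at the negative point that makes $EZ=0$, and let $\varepsilon=\psi^{-1}(Z)$. Then

$$E|\varepsilon|^p=E|Z|^q<\infty,\qquad \kappa_N=o(N^{-1/p}),\qquad N_k^{1/p}h(\tau_{N_k})\to\infty. \tag{2.23}$$

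For large $n$, (2.9) holds with $t=\infty$ and $\beta_n=E[Z]_{\tau_n}=-h(\tau_n)$.

Suppose $P(\mathcal R_\infty<\infty)>0$, and define $A_n$ and $A$ as in (2.14). Let $N=N_k$ be large. On $A$, there are $i\in[N/4,N/2]$ and $j\in[3N/4,N]$ with $|\Delta_i|+|\Delta_j|\le CN^{-1/p}$. By (2.9) and Hölder's inequality,

$$\Delta_j-\Delta_i\ge c\,h(\tau_N)-CN^{-1/p}-\Big|\sum_{n=i}^{j-1}a_n(z_n-E_{n-1}z_n)\Big|.$$

Apply (2.16) and (2.7) to $\xi_n=a_nz_nI_{A_n}/(v\kappa_N)$ for $N/4\le n\le N$ and $v\ge 1$. Here $\sum E\Phi(\xi_n)\le C/v$, so the last term is $O_P(\kappa_N)$ on $A$, uniformly in $i$ and $j$. Thus $h(\tau_N)=O(N^{-1/p})$, contrary to (2.23). □

**3. Lower bounds for arbitrary designs.** The negative results of Section 2 apply to particular recursions. We now allow every design, meaning any rule that chooses $x_n$ measurably from $y_1,\dots,y_{n-1}$ and independent randomization. Following Ying (1990, Section 3), we let the experimenter know $M$, so that the errors themselves are observed. His convolution theorem requires $EZ^2<\infty$ and concerns regular estimators. Neither restriction is imposed here.

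A design can have zero regret at one specified distribution, so some uncertainty about the errors must remain. Very little is needed. Let $\mathcal N(F,\delta)$ consist of the distributions $G\ll F$ with $|dG/dF-1|\le\delta$. When the errors have distribution $G$, write $P_G$ for probability and $\mathcal R_n=\sum_{i\le n}|M(x_i)+m(G)|^p$ for the regret. The quantities $m$, $\mu$, $\nu$, $K_n$, $\kappa_n$ and $\Lambda_n$ still refer to $F$.

**THEOREM 4.** *Let $p>1$, and let $F$ be nondegenerate, have a finite $(p-1)$th absolute moment and satisfy (2.3e). For every $\delta>0$ there are a probability measure $\Pi$ on $\mathcal N(F,\delta)$ and a constant $C$ with the following property. For every measurable $M$, every design, every $n\ge1$ and every $\eta>0$,*

$$\int P_G\{|M(x_n)+m(G)|\le\eta\kappa_n\}\,\Pi(dG)\le C\eta, \tag{3.1}$$

$$\int P_G\{\mathcal R_n\le\eta\Lambda_n\}\,\Pi(dG)\le C\eta^{1/p}. \tag{3.2}$$

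*The design may depend on $M$, $F$ and $\Pi$. For $\Pi$-almost every $G$, it satisfies $\limsup\mathcal R_n/\Lambda_n>0$ with $P_G$-probability one.*

For $G\in\mathcal N(F,\delta)$ with $\delta<1$, the functions $1+|\psi(t-m(G))|$ and $1+|\psi(t-m)|$ are comparable. By (2.7), $\kappa_n$ then has the same order for $G$ as for $F$. Theorem 4 therefore shows that both rates in Theorem 1 are optimal over these neighborhoods.

PROOF. Dang et al. (2023) perturb a density by a clipped linear function chosen for one sample size. We use differences of such functions, which can be superposed at all scales without becoming large. Choose $K_1=s_0<s_1<\cdots$ with $\mu(s_j)=2^{-j}\kappa_1$, and put

$$\varphi_j(z)=[z/s_j]_1-[z/s_{j+1}]_1.$$

Then $z\varphi_j(z)\ge0$ and $\sum_j|\varphi_j(z)|\le1$. With expectations taken under $F$,

$$EZ\varphi_j(Z)=\frac{\mu(s_j)}2,\qquad E\varphi_j(Z)^2\le\frac1{\nu(s_j)},\qquad E|\varphi_j(Z)|\le\frac{E|Z|}{s_j}\le C\mu(s_j). \tag{3.3}$$

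We may decrease $\delta$, so assume $\delta\le1/2$. Let $f_j(t)=\varphi_j(\psi(t-m))-E\varphi_j(Z)$, and define

$$\frac{dG_\xi}{dF}=1+\frac\delta2\sum_{j\ge0}\xi_jf_j,$$

where the $\xi_j$ are independent with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. Every $G_\xi$ belongs to $\mathcal N(F,\delta)$. Let $\Pi$ be its law.

The function

$$W_\xi(u)=\int\psi(t-m-u)\,dG_\xi(t)$$

is strictly decreasing and vanishes at $u_\xi=m(G_\xi)-m$. It is affine in $\xi_j$, with slope

$$\frac\delta2\big\{E\psi(e-u)\varphi_j(Z)-E\psi(e-u)\,E\varphi_j(Z)\big\}.$$

As $u\to0$, $|\psi(y-u)-\psi(y)|/(1+|\psi(y)|)\to0$ uniformly in $y$. By (3.3), the expression in braces is therefore $\mu(s_j)\{1/2+o(1)\}$, uniformly in $j$. So there is $u_0>0$, independent of $j$ and $\delta$, such that

$$\partial W_\xi(u)/\partial\xi_j\ge\delta\mu(s_j)/8,\qquad|u|\le u_0. \tag{3.4}$$

After decreasing $u_0$, we have $\sup_{|u|\le u_0}E|e-u|^{p-2}<\infty$, using (2.3e) if $p<2$. All the $W_\xi$ then have a common Lipschitz constant $L>0$ on $[-u_0,u_0]$. Since $|W_\xi(\pm u_0)-W_0(\pm u_0)|\le C\delta$, we may also take $\delta$ so small that $|u_\xi|<u_0$ for all $\xi$.

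Fix $n$, and let $\bar P$ and $\bar E$ refer to the joint law of $\xi$, the errors and the randomization. The statistic $U=[-M(x_n)-m]_{u_0}$ is a function of $\varepsilon_1,\dots,\varepsilon_{n-1}$ and the randomization only. It satisfies $|U-u_\xi|\le|M(x_n)+m(G_\xi)|$. The event in (3.1) therefore implies $|W_\xi(U)|<\gamma$, where $\gamma=2L\eta\kappa_n$.

Let $j$ be the least index with $s_j\ge K_n$. Then $\mu(s_j)\ge\kappa_n/2$ and $\nu(s_j)\ge n$. Condition on the randomization and on all $\xi_i$ with $i\ne j$. The joint density of $(\xi_j,\varepsilon_1,\dots,\varepsilon_{n-1})$, relative to Lebesgue measure times $F^{n-1}$, is smooth in $\xi_j$ and vanishes at $\xi_j=\pm1$. Let $S$ be its logarithmic derivative in $\xi_j$. The prior has Fisher information $10$, and the scores of the errors are independent and centered given $\xi$. Hence

$$\bar ES^2\le10+n\delta^2E\varphi_j(Z)^2/2\le11.$$

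We integrate by parts as in the proof of the van Trees inequality [see Gill and Levit (1995)], applying it here to the bounded function $[W_\xi(U)]_\gamma$. By (3.4),

$$\frac{\delta\kappa_n}{16}\,\bar P\{|W_\xi(U)|<\gamma\}\le\bar E\,\frac\partial{\partial\xi_j}[W_\xi(U)]_\gamma=-\bar E\big\{[W_\xi(U)]_\gamma S\big\}\le\sqrt{11}\,\gamma.$$

This proves (3.1).

Next let $\Sigma_n$ be the sum of $\kappa_i^p$ over those $i\le n$ for which $|M(x_i)+m(G_\xi)|\le(2\eta)^{1/p}\kappa_i$. By (3.1), $\bar E\Sigma_n\le C\eta^{1/p}\Lambda_n$. Also $\mathcal R_n\ge2\eta(\Lambda_n-\Sigma_n)$, so $\mathcal R_n\le\eta\Lambda_n$ implies $\Sigma_n\ge\Lambda_n/2$. Markov's inequality gives (3.2).

Finally, Fatou's lemma and (3.2) show that $\bar P\{\mathcal R_n/\Lambda_n\to0\}\le C\eta^{1/p}$ for every $\eta>0$. This probability is therefore zero, and Fubini's theorem gives the last assertion. □

Condition (2.4) involves the unknown slope $b$. To match the lower bound with a single design, we estimate $b$ from paired observations, following Venter (1967). For $p>2$ this has finite cost.

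**COROLLARY.** *Let $p>2$.*

(i) *There is a design, depending only on $p$, that has $\mathcal R_\infty<\infty$ a.s. whenever $F$ is nondegenerate with $J(F)<\infty$, and $M$ satisfies (2.3a)–(2.3c) and is continuously differentiable near $\theta$.*

(ii) *Suppose $F$ has a finite $(p-1)$th absolute moment and $J(F)=\infty$. For every measurable $M$, every $\delta>0$ and every design, there is $G\in\mathcal N(F,\delta)$ with $P_G(\mathcal R_\infty=\infty)=1$.*

PROOF. Part (ii) follows from Theorem 4 and Lemma 5(ii).

For (i), note that $J(F)<\infty$ makes $t^pP(|\varepsilon|>t)$ bounded, so (2.3d) holds. In round $n$, observe $y_n$ at $x_n$ and two further responses $y_n^\pm$ at $x_n\pm n^{-1/2}$. Let $\mathcal F_n$ be generated by the first $n$ rounds. With $l_i=(\log i)^{1/4}$, put

$$d_i=[\psi(y_i^+)]_{l_i}-[\psi(y_i^-)]_{l_i},\qquad \hat b_n=\frac{\sum_{i\le n}i^{-1/2}d_i}{2\sum_{i\le n}i^{-1}}.$$

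Start at $x_1=0$, and update $x_n$ from the $y_n$ by the procedure of rank $\lfloor p\rfloor-1$. Take $a_1=a_2=1$. For $n\ge3$, let $1/(na_n)$ be the point of $[1/\log n,\log n]$ nearest to $\hat b_{n-1}$.

By Lemma 1, $x_n\to\theta$ a.s. Continuous differentiability and dominated convergence then give

$$E_{i-1}d_i=(p-1)\int_{R(x_i-i^{-1/2})}^{R(x_i+i^{-1/2})}E\{|u+e|^{p-2};\,|\psi(u+e)|<l_i\}\,du=2i^{-1/2}\{b+o(1)\}\quad\text{a.s.}$$

Since $|d_i|\le2l_i$ and $\sum_{i\ge2} l_i^2/(i\log^2i)<\infty$, martingale convergence and Kronecker's lemma show that $\hat b_n\to b$ a.s. Thus (2.4) holds with $ab=1$, and Theorem 2 gives $\sum|\Delta_n|^p<\infty$ a.s. The two extra responses in round $n$ add $O(|\Delta_n|^p+n^{-p/2})$ to the regret, and these terms are summable. □
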